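# Sampling and Volume of Multifocal Ellipsoids in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifocal ellipsoid is a sublevel set of the geometric median objective: the set of points in $\mathbb R^d$ whose weighted sum of distances to $n$ given points is at most $c$. We ask how hard it is to sample from such a body and to compute its volume. The best general algorithms evaluate the objective $\widetilde O(d^{5/2})$ times for an approximate sample, and $\widetilde O(d^3\epsilon^{-2})$ times for the volume even after rounding.

We show that the dimension can be removed from both counts. After nearly linear time preprocessing, we produce exactly uniform samples in expected time $O(nd)$ each and a $(1\pm\epsilon)$-approximation of the volume in expected time $O(nd\epsilon^{-2})$. The same bounds hold for the Gibbs distribution of the objective at every temperature. The reason is geometric: every multifocal ellipsoid lies between a cylinder and a double cone whose *volumes* differ by an absolute constant factor. In particular, its inscribed and circumscribed ellipsoids match its volume within a factor $O(\sqrt d)$, and this is optimal.

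## 1 Introduction

Let $d\ge2$, let $a_1,\dots,a_n\in\mathbb R^d$, and let $w_1,\dots,w_n>0$ sum to $1$. A geometric median is a point attaining the minimum value $f_*$ of
$$f(x)=\sum_{i\in[n]}w_i\|x-a_i\|.$$
For $c>f_*$, the convex body $K=\{x: f(x)\le c\}$ is called a *multifocal ellipsoid*, or $n$-ellipsoid [15]. One focus gives a ball and two equally weighted foci give a prolate spheroid. In general $K$ is the set of all approximate medians of a given quality. Its soft counterpart is the Gibbs density $\pi_\beta\propto e^{-\beta f}$. This is the flat-prior posterior for a location observed under radial Laplace noise, and it is the exponential mechanism [13] for the median.

Cohen, Lee, Miller, Pachocki and Sidford [2] showed how to find one point of $K$ in nearly linear time. Can one find a *random* point of $K$ as quickly, or measure $K$? For general convex bodies, such tasks are solved by random walks that take polynomially many steps in $d$.

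We show that for these bodies rejection sampling is enough. Let $\kappa=c/(c-f_*)$. In expected time $O(nd\log^4(d\kappa))$ we construct a double cone that contains $K$ and has volume $O(\operatorname{vol}K)$ (Theorem 1). Independent, exactly uniform points of $K$ then cost $O(nd)$ each in expectation, and the volume costs $O(nd\epsilon^{-2})$ (Theorem 2). We obtain the same bounds for $\pi_\beta$ and its normalizing constant, with $\kappa=1+\beta f_*$ (Theorem 3).

We assume nothing about the foci. They may be nearly collinear, lie inside $K$, or occupy many scales. The results are asymptotic: the absolute constant from our proof is about $\exp(2^{22})$, and we have not tried to optimize it. Running times count real arithmetic operations.

### 1.1 Previous Work

Nie, Parrilo and Sturmfels [15] studied the algebraic degree and semidefinite representations of multifocal ellipsoids. We know of no earlier sampling or volume algorithm designed for these bodies in high dimension. We therefore compare with algorithms for a general convex body, whose membership queries cost $O(nd)$ here.

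Dyer, Frieze and Kannan [4] gave the first polynomial time volume algorithm, and Table 1 lists later bounds. Liu, Peng, Stepin and Tang [11] recently improved the rounding step further. No improvement in the oracle model can yield our bounds, since nearly $d^2$ queries are necessary both for volume [17] and for sampling [18].

| Authors | Task | Cost in units of $nd$ | Comments |
|---|---|---|---|
| Lovász and Vempala [12] | volume | $\widetilde O(d^4\epsilon^{-2})$ | Annealing |
| Cousins and Vempala [3] | volume | $\widetilde O(d^3\epsilon^{-2})$ | Well-rounded bodies |
| Jia et al. [8] | volume | $\widetilde O(d^{7/2}+d^3\epsilon^{-2})$ | With current isoperimetric bounds |
| Kook and Vempala (see [11]) | sample | $\widetilde O(d^{5/2})$ | Approximate, cold start |
| **This paper** | $N$ samples | $O(\log^4(d\kappa)+N)$ | Exact and independent |
| **This paper** | volume | $O(\log^4(d\kappa)+\epsilon^{-2})$ | |

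*Table 1: Bounds for a multifocal ellipsoid. The earlier bounds hold for general bodies and count only queries.*

Good conditioning does not explain our result either. For potentials with Hessian between $\mathbf I$ and $2\mathbf I$, sampling is possible with $d^{o(1)}$ queries but requires $\Omega(\log d)$ [16]. Closer in spirit are the dimension-free analyses of Markov chains for perturbations of a Gaussian or strongly convex reference [5, 7]. These assume regularity that $f$ does not have uniformly over its inputs. Rejection from an enclosing ellipsoid is a standard heuristic in nested sampling [14]. Algorithms for the private geometric median appear in [6, 9]; their goal is a private near-minimizer.

Our closest antecedent is [2]. From it we take the observation that the Hessian of a smoothed sum of distances is, after scaling, the identity minus a positive semidefinite matrix of trace at most one. Such a Hessian has at most one *bad direction* of small curvature. We also use the algorithm of [2] as a subroutine.

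### 1.2 Overview of the Uniform Sampler

#### Rejection Sampling Primer

Suppose that $K\subseteq D$ and that $D$ is easy to sample. Drawing from $D$ until we hit $K$ gives an exactly uniform point after $\operatorname{vol}D/\operatorname{vol}K$ trials on average. The success rate of the trials estimates the volume ratio.

#### Difficulties

Dilating a body by $1+\delta$ multiplies its volume by $(1+\delta)^d$. Thus $D$ must match $K$ to relative accuracy $O(1/d)$ in almost every direction. The constant factor spectral approximations that suffice for optimization would lose $2^{\Theta(d)}$. Moreover, the Hessian of $f$ is unbounded near every focus. Even the best enclosing ellipsoid can lose a factor of order $\sqrt d$ (Corollary 1).

#### Beyond Spectral Approximation

Regard the foci as points of $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$, and let $(m,r)$ be the highest point of the resulting $(d+1)$-dimensional body. Rescale so that this apex is $(0,1)$. Near the apex the objective is smooth and has a bad direction $v$.

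To bound $f(sv+y)$ for $y\perp v$, we rotate $(y,0)$ upward to a point $(z,\rho)$ of the same norm. The distance to $a_i$ is affected only through one inner product $\langle b_i,y-z\rangle$, where $b_i$ is a unit vector. The total effect is therefore governed by a quadratic form $\mathbf B$ of trace one. With the right choice of $z$, we can pay for it by stretching space with $\mathbf T=\mathbf I+t\mathbf B$ for a constant $t$. This map may distort a few directions considerably, but its determinant is at most $e^t$ in every dimension.

#### Building an Algorithm

We locate the apex by bisection on $r$, where each step is a geometric median computation. A deterministic sketch gives $v$, and a doubling search gives the length scale along $v$. A trial then consists of one multiplication by $\mathbf T$ and one evaluation of $f$. No linear system is solved.

### 1.3 Overview of the Gibbs Sampler

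The argument above bounds $f$ from below on all of $\mathbb R^d$. Exponentiating the bound gives an envelope for $e^{-\beta f}$. Up to the map $\mathbf T$, this envelope is the product of a Laplace density along $v$ and a radial density across $v$. When $r$ is matched to the temperature, its mass is within a constant factor of $\int e^{-\beta f}$.

### 1.4 Paper Organization

Section 2 fixes notation. Section 3 states the geometric results and Section 4 gives the algorithms. Their proofs are in Appendices A and B respectively.

## 2 Notation

### 2.1 General Notation

Norms are Euclidean, matrices are bold, and all implied constants are absolute. The unit ball of $\mathbb R^k$ has volume $\omega_k$. By Stirling's formula,
$$\sqrt k\,\omega_k=\Theta\big((2\pi e/k)^{k/2}\big)\qquad\text{and}\qquad\omega_{d-1}/\omega_d=\Theta(\sqrt d).$$

A *cylinder* is the convex hull of two translates of a $(d-1)$-dimensional ball. A *double cone* is an affine image of $\{(s,u)\in\mathbb R\times\mathbb R^{d-1}:|s|+\|u\|\le1\}$. The latter set has volume $2\omega_{d-1}/d$.

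For $q\ge0$ let $\psi(q)=q^2/(2+2q)$. This function is convex and increasing. It satisfies $\psi(q)\ge(q-1)/2$, and $\psi(q)\ge q^2/4$ when $q\le1$.

Arithmetic, comparisons, square roots, $\exp$, $\log$, and drawing a uniform or Gaussian real number each take unit time.

### 2.2 Frame Notation

The lifted objective is
$$F(x,\rho)=\sum_iw_i\sqrt{\|x-a_i\|^2+\rho^2}.$$
It is convex and $1$-Lipschitz, and its gradient is $(1/r)$-Lipschitz on $\{\rho\ge r\}$.

A *frame* is a pair $(m,r)$ with $m\in\mathbb R^d$ and $r>0$. Given a frame, put
$$\bar a_i=\frac{a_i-m}r,\qquad g_i=\sqrt{1+\|\bar a_i\|^2},\qquad W=\sum_i\frac{w_i}{g_i}=\partial_\rho F(m,r),\qquad p_i=\frac{w_i}{Wg_i}.$$
We write $\mathbb E$ for the average over $i$ with probabilities $p_i$. Note that $W\le1$ and $\mathbb E g_i=1/W$.

Let $\hat a_i=(\bar a_i,-1)$. For $\xi\in\mathbb R^{d+1}$ and $x\in\mathbb R^d$ define
$$h_i(\xi)=\|\hat a_i\|\,\|\hat a_i-\xi\|-\langle\hat a_i,\hat a_i-\xi\rangle,\qquad H(\xi)=\mathbb Eh_i(\xi),\qquad X(x)=H(x,-1)-1.$$
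We abbreviate $h_i(x,0)$ and $H(x,0)$ to $h_i(x)$ and $H(x)$. Expanding the definition and then averaging gives
$$h_i(x,\rho-1)+\rho-1=g_i\sqrt{\|x-\bar a_i\|^2+\rho^2}+\langle\bar a_i,x\rangle-g_i^2,\tag{2.1}$$
$$F(m+rx,r\rho)=F(m,r)+r\langle\nabla_xF(m,r),x\rangle+rW\big(H(x,\rho-1)+\rho-1\big).\tag{2.2}$$
Taking $\rho=0$ shows that $X$ is a rescaling of $f$ with an affine function removed.

A frame is *centered* if $\|\nabla_xF(m,r)\|\le W^2/(100d)$. A centered frame *fits the level $c$* if $|F(m,r)-c|\le rW/(16d)$. It *fits the inverse temperature $\beta$* if $|\beta rW-d|\le1/2$.

### 2.3 Axis Notation

Let $e_i=\bar a_i/g_i$, $\mathbf A=\mathbb Ee_ie_i^\top$ and $\mathbf M=\mathbf I-\mathbf A$. Then $\operatorname{tr}\mathbf A<1$, and $\mathbf M$ is a multiple of $\nabla_x^2F(m,r)$. An *axis* is a unit vector $v$ such that
$$\operatorname{dist}(x,\mathbb Rv)\le4\|\mathbf Mx\|\quad\text{for all }x\in\mathbb R^d.$$
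Let $\theta=1/(4d)$. A *length* is a number $\ell>0$ such that
$$\min_\pm H(\pm\ell v/2)\le\theta\le\min_\pm H(\pm\ell v).$$
Lemmas 7 and 8 show that fitting frames, axes and lengths exist. Finally, choose unit vectors $b_i\perp v$ with $\bar a_i\in\operatorname{span}(v,b_i)$, and set
$$\mathbf B=\mathbb Eb_ib_i^\top,\qquad t=2^{22},\qquad\mathbf T=\mathbf I+t\mathbf B.$$
The map $\mathbf T$ fixes $v$, preserves $v^\perp$, and can be applied in $O(nd)$ time. Since $\operatorname{tr}\mathbf B=1$, we have $1\le\det\mathbf T\le e^t$.

## 3 Properties of Multifocal Ellipsoids

Fix a frame, an axis and a length. The main result of this section is the lower bound on $X$ in Lemma 4. Together with the upper bound in Lemma 5, it determines the volume of $K$ up to a constant factor.

### 3.1 How Fast Does the Objective Grow?

We first show that the Hessian at the frame controls $H$ at every distance.

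**Lemma 1.** *Each $h_i$ is convex and satisfies $0\le h_i(\xi)\le\|\xi\|^2/2$. For $\xi,\delta\in\mathbb R^{d+1}$, $0<\lambda\le1/2$ and $x\in\mathbb R^d$,*
$$h_i(\xi+\delta)\ge h_i(\lambda\xi)/\lambda-\lambda\|\delta\|^2,\tag{3.1}$$
$$H(x)\ge\psi\big(\max\{\|\mathbf Mx\|,\,W\|x\|\}\big),\tag{3.2}$$
$$X(x)\ge\max\{-1,\ 2H(x/2)-3/2\}.\tag{3.3}$$

This gives separate growth bounds across and along the axis.

**Lemma 2.** *For all $s\in\mathbb R$ and $z\perp v$,*
$$H(sv+z)\ge\psi(\|z\|/4)\qquad\text{and}\qquad H(sv+z)\ge\frac1{128d}\Big(\frac{|s|}{2\ell}-1\Big).$$

### 3.2 How Round Is a Cross Section?

Next we bound the effect of rotating a point out of the original space.

**Lemma 3 (Lifting).** *Let $y,z\perp v$ and $\rho>0$ satisfy $\|z\|^2+\rho^2=\|y\|^2$, and let $Q=(y-z)^\top\mathbf B(y-z)$. For all $s$ and $0<\lambda\le1/2$,*
$$X(sv+y)\ge\rho-1-2\lambda(\rho-1)^2+\frac{H(\lambda(sv+z))}\lambda-\frac{2\|z\|\sqrt Q+Q}\rho-\frac{18\lambda\|y\|^2Q}{\rho^2}.$$

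Taking $y=\mathbf Tu$ and $z=y-u$ lets us absorb every term involving $Q$.

**Lemma 4 (Cross Sections Are Almost Round).** *For all $s\in\mathbb R$ and $u\perp v$,*
$$X(sv+\mathbf Tu)\ge2\big(\sqrt{\|u\|}-1\big)+\frac{|s|}{512\,d\ell}-\frac{16}d.$$

### 3.3 What Fits Inside?

In the other direction we use the quadratic majorization behind Weiszfeld's iteration [19].

**Lemma 5.** *There is a closed interval $I$ of length $\ell/2$ with the following property. For each $s\in I$ there are $y_s\perp v$ and $U_s\ge1/2$ such that, for all $y\perp v$,*
$$X(sv+y)\le\theta+\frac{U_s}2\big(\|y-y_s\|^2-1\big).$$

### 3.4 How Large Is the Body?

In a fitting frame, the affine function removed from $f$ has little effect.

**Lemma 6.** *If the frame fits $c$, then*
$$\{X\le-\tfrac1{8d}\}\subseteq(K-m)/r\subseteq\{X\le\tfrac1{8d}\}.$$
*If it fits $\beta$, then $V(x)=\beta\big(f(m+rx)-F(m,r)\big)$ satisfies*
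$$(d-1)X-2\le V\le(d+1)X+2.$$

Let $\gamma=1+9/d$ and define the double cone
$$D=\Big\{m+r(sv+\mathbf Tu):\ u\perp v,\ \frac{|s|}{1024\gamma d\ell}+\frac{\|u\|}{\gamma^2}\le1\Big\}.$$
Its volume is
$$\operatorname{vol}D=2048\,\gamma^{2d-1}\det\mathbf T\cdot r^d\ell\,\omega_{d-1}.\tag{3.4}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every multifocal ellipsoid $K$ and every frame that fits its level. There is a cylinder $Z$ with $Z\subseteq K\subseteq D$, and*
$$\tfrac18\,r^d\ell\,\omega_{d-1}\le\operatorname{vol}Z\le\operatorname{vol}K\le\operatorname{vol}D\le C\,r^d\ell\,\omega_{d-1}.$$

For general convex bodies, the ratios in the next statement can be $d^{\Omega(d)}$.

**Corollary 1.** *Let $E_-$ be the largest ellipsoid inside $K$ and $E_+$ the smallest ellipsoid containing $K$. Then $\operatorname{vol}E_+/\operatorname{vol}K$ and $\operatorname{vol}K/\operatorname{vol}E_-$ are $O(\sqrt d)$. Each bound is attained, up to a constant factor, by bodies with at most four foci.*

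## 4 Nearly Linear Time Sampling and Volume

Our sampler constructs $D$ once and then draws from it until it hits $K$.

> **Algorithm 1:** $\mathtt{ExactSample}(c)$
>
> *Preprocessing, performed once*
> 1. Find a frame $(m,r)$ that fits $c$.
> 2. Find an axis $v$, a length $\ell$, and the vectors $b_i$.
>
> *Repeat until $f(x)\le c$*
>
> 3. Draw $\sigma_1,\dots,\sigma_d$ uniformly from $[0,1]$, a uniform sign, and a uniform unit vector $u_0\perp v$.
> 4. Let $s=\pm1024\gamma d\ell\,\min_j\sigma_j$ and $u=\gamma^2(\max_j\sigma_j-\min_j\sigma_j)\,u_0$.
> 5. Let $x=m+r(sv+\mathbf Tu)$.
>
> **Output:** $x$.

### 4.1 Finding a Frame

We use the following result as a black box.

**Fact ([2], Theorem 1 and Appendix F).** *Given $n$ weighted points in $\mathbb R^d$ and $\epsilon\in(0,1/2]$, a $(1+\epsilon)$-approximate geometric median can be computed with constant probability in time $O(nd\log^3(1/\epsilon))$.*

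Whether a frame fits can be checked directly. Failures of this subroutine therefore affect only our running time.

**Lemma 7.** *A frame that fits a given $c>f_*$, or a given $\beta>0$, can be found in expected time $O(nd\log^4(d\kappa))$. It satisfies $W=\Omega(1/\kappa)$. The algorithm does not need to know $\kappa$.*

### 4.2 Finding the Axis and the Length

We compute the axis with the rank one case of Liberty's Frequent Directions sketch [10], followed by one step of the power method.

**Lemma 8.** *Given any frame, an axis and a length can be found deterministically in time $O(nd\log(d/W))$.*

### 4.3 Estimating the Determinant

Sampling does not require $\det\mathbf T$, but the volume does. We estimate it from a power series with random probes, in the spirit of Barry and Pace [1].

**Lemma 9.** *In expected time $O(nd)$ one can draw a random variable in $[0,t]$ whose mean is $\log\det\mathbf T$.*

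### 4.4 Putting the Pieces Together

Let $\epsilon,\delta\in(0,1/2]$.

**Theorem 2.** *Let $c>f_*$ and $\kappa=c/(c-f_*)$. After preprocessing in expected time $O(nd\log^4(d\kappa))$, Algorithm 1 outputs independent, exactly uniform points of $K$ in expected time $O(nd)$ each. In further expected time $O(nd\epsilon^{-2}\log(1/\delta))$, one can estimate $\operatorname{vol}K$ within a factor $1\pm\epsilon$ with probability at least $1-\delta$.*

**Theorem 3.** *Let $\beta>0$ and $\kappa=1+\beta f_*$. The bounds of Theorem 2 also hold for sampling exactly from $\pi_\beta$ and for estimating $\int e^{-\beta f}$.*

## A Properties of Multifocal Ellipsoids (Proofs)

### A.1 How Fast Does the Objective Grow?

**Proof of Lemma 1.** Convexity is clear. The Cauchy–Schwarz inequality gives $h_i\ge0$. Bounding the product of the two norms by the mean of their squares gives $h_i(\xi)\le\|\xi\|^2/2$. Hence
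$$h_i(\lambda\xi)\le\lambda h_i(\xi+\delta)+(1-\lambda)\,h_i\Big(\frac{-\lambda\delta}{1-\lambda}\Big)\le\lambda h_i(\xi+\delta)+\frac{\lambda^2\|\delta\|^2}{2(1-\lambda)},$$
which implies (3.1). Inequality (3.3) follows from $H\ge0$ and from (3.1) with $\xi=(x,0)$, $\delta=(0,-1)$ and $\lambda=1/2$.

For (3.2), let $x\ne0$ and define
$$G_i=\|\hat a_i-(x,0)\|,\qquad L_i=g_i-\langle e_i,x\rangle,\qquad q_i=\sqrt{\|x\|^2-\langle e_i,x\rangle^2}.$$
Then $h_i(x)=g_i(G_i-L_i)$ and $G_i^2-L_i^2=q_i^2$. Since $\|e_i\|^2=1-g_i^{-2}$, we have $q_i\ge\|x\|/g_i>0$. It follows that
$$0<G_i+L_i\le2(g_i+\|x\|)\le2g_i(1+q_i),$$
and so
$$h_i(x)=\frac{g_iq_i^2}{G_i+L_i}\ge\psi(q_i).$$
By Jensen's inequality, $H(x)\ge\psi(\mathbb Eq_i)$.

It remains to bound $\mathbb Eq_i$. Because $\mathbf 0\preceq\mathbf I-e_ie_i^\top\preceq\mathbf I$, we have $q_i\ge\|(\mathbf I-e_ie_i^\top)x\|$, and hence $\mathbb Eq_i\ge\|\mathbf Mx\|$. Also $\mathbb Eq_i\ge\|x\|\,\mathbb Eg_i^{-1}\ge\|x\|/\mathbb Eg_i=W\|x\|$. ∎

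**Proof of Lemma 2.** The first bound follows from (3.2) and the definition of an axis.

For the second, suppose first that $|s|=2\ell$. If $\|z\|^2\ge2\theta$, the first bound gives $H(sv+z)\ge\psi(\sqrt{2\theta}/4)\ge\theta/32$. Otherwise (3.1) gives
$$H(sv+z)\ge2H(sv/2)-\|z\|^2/2\ge\theta.$$
In both cases $H(sv+z)\ge1/(128d)$. Since $H$ is convex and $H(0)=0$, we obtain $H(sv+z)\ge\frac{|s|}{2\ell}\cdot\frac1{128d}$ whenever $|s|\ge2\ell$. For $|s|<2\ell$ the claim follows from $H\ge0$. ∎

### A.2 How Round Is a Cross Section?

**Proof of Lemma 3.** The right side of (2.1) depends on $(x,\rho)$ only through $\|x\|^2+\rho^2$ and $\langle\bar a_i,x\rangle$. For each $i$ we construct a point near $(sv+z,\rho)$ at which these two quantities are the same as at $(sv+y,0)$.

Fix $i$ and write
$$\zeta=\langle b_i,z\rangle,\qquad\tau_i=\langle b_i,y-z\rangle,\qquad z'=z-\zeta b_i,\qquad P=\|(z',\rho)\|.$$
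Then $P\ge\rho$ and $P^2=\|y\|^2-\zeta^2$. Define $\alpha\ge0$ by $\alpha^2P^2=\|y\|^2-\langle b_i,y\rangle^2$, and let
$$(x_i,\rho_i)=\big(sv+\langle b_i,y\rangle b_i+\alpha z',\ \alpha\rho\big).$$
This point has the same norm as $(sv+y,0)$. It also has the same inner products with $v$ and $b_i$, and hence with $\bar a_i$. By (2.1),
$$h_i(sv+y,-1)-1=h_i(x_i,\rho_i-1)+\rho_i-1.\tag{A.1}$$

Since $\langle b_i,y\rangle=\zeta+\tau_i$, we have
$$|\alpha-1|\le|\alpha^2-1|=\frac{|\tau_i|\,|2\zeta+\tau_i|}{P^2}.$$
Using $|\zeta|\le\|z\|$ and $P\ge\rho$, this gives
$$\rho_i\ge\rho-\frac{2\|z\|\,|\tau_i|+\tau_i^2}\rho.\tag{A.2}$$

Next, $(x_i,\rho_i-1)=(sv+z,0)+\delta_i$, where
$$\delta_i=(\tau_ib_i,0)+(\alpha-1)(z',\rho)+(0,\rho-1).$$
We have $|2\zeta+\tau_i|=|\langle b_i,y+z\rangle|\le2\|y\|$ and $\rho\le\|y\|$. Therefore $\|\delta_i\|\le3\|y\|\,|\tau_i|/\rho+|\rho-1|$, and (3.1) yields
$$h_i(x_i,\rho_i-1)\ge\frac{h_i(\lambda(sv+z))}\lambda-\frac{18\lambda\|y\|^2\tau_i^2}{\rho^2}-2\lambda(\rho-1)^2.\tag{A.3}$$
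Substitute (A.2) and (A.3) into (A.1) and average over $i$. The lemma follows from $\mathbb E\tau_i^2=Q$ and $\mathbb E|\tau_i|\le\sqrt Q$. ∎

**Proof of Lemma 4.** Let $y=\mathbf Tu$, $z=t\mathbf Bu$, $x=sv+y$ and $Q=u^\top\mathbf Bu$. Define $\rho\ge0$ by
$$\rho^2=\|y\|^2-\|z\|^2=\|u\|^2+2tQ,$$
so that $\|u\|\le\rho\le\|y\|$. We claim that
$$X(x)\ge2\big(\sqrt{\|u\|}-1\big)+\frac{H(\lambda x')}{2\lambda}\tag{A.4}$$
for some $\lambda\in\{1/2,\,2^{-12}\}$ and some $x'$ with $\langle x',v\rangle=s$. This proves the lemma, because by Lemma 2 the last term is at least
$$\frac{|s|}{512d\ell}-\frac1{256\lambda d}\ge\frac{|s|}{512d\ell}-\frac{16}d.$$

*Case 1: $\rho<1/16$.* Here $2(\sqrt{\|u\|}-1)\le-3/2$. Thus (3.3) gives (A.4) with $\lambda=1/2$ and $x'=x$.

*Case 2: $\|y\|>32\sqrt\rho$.* By Lemma 2,
$$H(x/2)\ge\psi(\|y\|/8)\ge\|y\|/16-1/2\ge2\sqrt\rho-1/2.$$
Apply this to one of the two copies of $H(x/2)$ in (3.3). We again obtain (A.4) with $\lambda=1/2$ and $x'=x$.

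*Case 3: $\rho\ge1/16$ and $\|y\|\le32\sqrt\rho$.* Since $\rho\le\|y\|$, each of $\rho$, $\|z\|$ and $\|y\|$ is at most $2^{10}$. Take $\lambda=2^{-12}$ and $x'=sv+z$, and consider the terms in Lemma 3.

First, $2\lambda(\sqrt\rho+1)^2\le2\cdot33^2/2^{12}<1$, so
$$\rho-1-2\lambda(\rho-1)^2\ge\rho-1-(\sqrt\rho-1)^2=2(\sqrt\rho-1).$$
Second, $\lambda\|z\|/4\le1$, so Lemma 2 and the AM–GM inequality give
$$\frac{H(\lambda x')}{2\lambda}\ge\frac{\lambda\|z\|^2}{128}=2^{-19}\|z\|^2\ge\frac{2\|z\|\sqrt Q}\rho-\frac{2^{19}Q}{\rho^2}.$$
Third, $18\lambda\|y\|^2/\rho^2\le5/\rho$. Lemma 3 now yields
$$X(x)\ge2(\sqrt\rho-1)+\frac{H(\lambda x')}{2\lambda}-\Big(\frac{2^{19}}{\sqrt\rho}+6\sqrt\rho\Big)\frac Q{\rho^{3/2}}.$$
The factor in large parentheses is at most $2^{21}+192\le t$. Finally,
$$2\big(\sqrt\rho-\sqrt{\|u\|}\big)=\frac{2(\rho^2-\|u\|^2)}{(\rho+\|u\|)(\sqrt\rho+\sqrt{\|u\|})}\ge\frac{tQ}{\rho^{3/2}}.$$
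The last two displays give (A.4). ∎

### A.3 What Fits Inside?

**Proof of Lemma 5.** By convexity and the definition of $\ell$, we have $H(sv)\le\theta$ on one of the intervals $[0,\ell/2]$ and $[-\ell/2,0]$. Let $I$ be that interval. For $s\in I$ put
$$G_i=\sqrt{1+\|sv-\bar a_i\|^2},\qquad U_s=\mathbb E[g_i/G_i].$$
By concavity of the square root, for $y\perp v$,
$$\|sv+y-\bar a_i\|\le G_i+\frac{\|y\|^2-1-2\langle\bar a_i,y\rangle}{2G_i}.$$
By (2.1), $X(sv+y)$ is therefore at most $H(sv)+\frac{U_s}2(\|y\|^2-1)$ plus a linear form in $y$. Write this form as $-U_s\langle y_s,y\rangle$ with $y_s\perp v$. Completing the square and dropping $-U_s\|y_s\|^2/2$ gives the stated inequality.

To bound $U_s$, compare (2.1) at $\rho=2$ and at $\rho=1$:
$$0\le H(sv,1)=H(sv)-1+\mathbb E\,g_i\Big(\sqrt{G_i^2+3}-G_i\Big)\le\theta-1+\tfrac32U_s.$$
Since $\theta\le1/8$, we get $U_s\ge7/12$. ∎

### A.4 How Large Is the Body?

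**Proof of Lemma 6.** Let $Y(x)=(f(m+rx)-F(m,r))/(rW)$. By (3.2) and (3.3), $X(x)\ge W\|x\|/2-5/2$. Since the frame is centered, (2.2) gives
$$|Y(x)-X(x)|\le\frac{\|\nabla_xF(m,r)\|\,\|x\|}W\le\frac{2X(x)+5}{100d}.$$

Suppose that the frame fits $c$. Then $(K-m)/r=\{Y\le c'\}$ for some $c'$ with $|c'|\le1/(16d)$. If $X\le-1/(8d)$, then $Y\le-\frac1{8d}+\frac1{20d}\le c'$. Conversely, if $Y\le c'$, then $(1-\frac1{50d})X\le\frac9{80d}$, which implies $X\le1/(8d)$.

Suppose instead that the frame fits $\beta$. Then $V=\beta rW\,Y$. Since $X\ge-1$, we have $|X|\le X+2$ and $2X+5\le3(X+2)$. Hence
$$|V-dX|\le\frac{|X|}2+\Big(d+\frac12\Big)\frac{2X+5}{100d}\le X+2.\qquad∎$$

**Proof of Theorem 1.** Write a point of $K$ as $m+r(sv+\mathbf Tu)$ with $u\perp v$. By Lemmas 4 and 6,
$$2\sqrt{\|u\|}+\frac{|s|}{512d\ell}\le2+\frac{17}d\le2\gamma.$$
In particular $\sqrt{\|u\|}/\gamma\le1$, so $\|u\|/\gamma^2\le\sqrt{\|u\|}/\gamma$. Dividing the display by $2\gamma$ shows that the point lies in $D$. By (3.4), we may take $C=2048\,e^{18+t}$.

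If $s\in I$ and $\|y-y_s\|^2\le1-\frac3{2d}$, then Lemma 5 gives
$$X(sv+y)\le\frac1{4d}-\frac3{8d}=-\frac1{8d}.$$
By Lemma 6, the sections of $(K-m)/r$ at both endpoints of $I$ contain balls of radius $(1-\frac3{2d})^{1/2}$. Their convex hull is a cylinder inside $(K-m)/r$. Its volume is
$$\frac\ell2\Big(1-\frac3{2d}\Big)^{(d-1)/2}\omega_{d-1}\ge\frac{\ell\,\omega_{d-1}}8,$$
because $(1-\frac3{2d})^d\ge1/16$ for $d\ge2$. ∎

**Proof of Corollary 1.** The standard double cone lies in the unit ball, with volume ratio $d\omega_d/(2\omega_{d-1})=\Theta(\sqrt d)$. The cylinder $\{|s|\le1,\|y\|\le1\}$ contains the unit ball, with ratio $2\omega_{d-1}/\omega_d=\Theta(\sqrt d)$. The upper bounds follow from Theorem 1 by affine invariance.

For the lower bounds, fix a unit vector $v$ and write $x=sv+y$ with $y\perp v$. Consider the multifocal ellipsoids
$$\big\{x:\ L\big(\|x-Lv\|+\|x+Lv\|-2L\big)+\phi(x)\le1\big\},$$
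where either $\phi(x)=\eta\|x\|$ or $\phi(x)=\|x-v/\eta\|+\|x+v/\eta\|-2/\eta$. As $L\to\infty$ they converge in the Hausdorff metric to $\{\|y\|^2+\phi(x)\le1\}$. Now multiply the $v$-coordinate by $\eta$ and let $\eta\to0$. The limits are, respectively,
$$K_1=\{\|y\|^2+|s|\le1\}\qquad\text{and}\qquad K_2=\{\|y\|\le1,\ |s|\le1\}.$$
By uniqueness and symmetry, the unit ball is the smallest ellipsoid containing $K_1$ and the largest ellipsoid inside $K_2$. The two bodies have volumes $4\omega_{d-1}/(d+1)$ and $2\omega_{d-1}$, so both ratios are $\Theta(\sqrt d)$. The ratios are affinely invariant and continuous in the Hausdorff metric, which completes the proof. ∎

## B Nearly Linear Time Sampling and Volume (Proofs)

### B.1 Finding a Frame

Let $\tilde f=f(\sum_iw_ia_i)$. The weighted mean is within distance $f_*$ of a median, and $f$ is $1$-Lipschitz. Hence $f_*\le\tilde f\le2f_*$.

**Lemma 10.** *Given $r>0$ and $0<\eta\le1/3$, a point $m$ with $\|\nabla_xF(m,r)\|\le\eta$ can be found in expected time $O\big(nd\log^3((1+\tilde f/r)/\eta)\big)$. Every such $m$ satisfies*
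$$F(m,r)\le(1+3\eta)(f_*+r)\qquad\text{and}\qquad W\ge\frac r{2(f_*+r)}.$$

**Proof.** Let $m_*$ minimize $F(\cdot,r)$, with value $F_*\le f_*+r$. Consider the $2n$ points $(a_i,\pm r)$ with weights $w_i/2$. Their median objective at $(x,\sigma)$ is
$$\tfrac12F(x,r-\sigma)+\tfrac12F(x,r+\sigma)\ge F(x,r),$$
with equality at $\sigma=0$. Run the algorithm of [2] on these points with $\epsilon=\eta^2r/(2(\tilde f+r))$, and drop the last coordinate. With constant probability, the result satisfies $F(m,r)\le(1+\epsilon)F_*$. In that case smoothness gives
$$\|\nabla_xF(m,r)\|^2\le2\epsilon F_*/r\le\eta^2.$$
We repeat until the gradient bound holds.

Given the gradient bound, convexity and the triangle inequality yield
$$F(m,r)-F_*\le\eta\|m-m_*\|\le\eta\big(F(m,r)+F_*\big).$$
Thus $F(m,r)\le(1+3\eta)F_*$. Finally, Jensen's inequality gives $W\ge1/\sum_iw_ig_i=r/F(m,r)$. ∎

**Proof of Lemma 7.** Define a scale $\Lambda$, a residual $R$ and a tolerance as follows.

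| Target | $\Lambda$ | Residual $R$ | Tolerance |
|---|---|---|---|
| $c$ | $dc/r$ | $(F(m,r)-c)/r$ | $W/(16d)$ |
| $\beta$ | $d(1+\beta\tilde f)$ | $W-d/(\beta r)$ | $1/(2\beta r)$ |

To *probe* $r$ is to apply Lemma 10 with $\eta=\eta_0\Lambda^{-4}$, where $\eta_0$ is a small absolute constant. We stop as soon as a probe has $|R|$ within the tolerance.

*Bracketing for $c$.* Probe $r=c,c/2,c/4,\dots$ until $R\le0$. The first probe has $R\ge0$, because $F(m,r)\ge r$. For $r\le c$ we have $3\eta(f_*+r)\le r$, so $F(m,r)\le f_*+2r$. Hence $R\le0$ once $r\le(c-f_*)/2$. All probes thus lie in $[(c-f_*)/4,\,c]$, and they have $W\ge r/(4c)$.

*Bracketing for $\beta$.* Probe $r=d/\beta,2d/\beta,4d/\beta,\dots$ until $R\ge0$. The first probe has $R\le0$, because $W\le1$. Once $r\ge\max\{f_*,4d/\beta\}$, we have $W\ge1/4$ and so $R\ge0$. All probes thus satisfy $d\le\beta r\le8\Lambda$ and $W\ge1/(2+2\beta f_*)$.

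In both cases, every probe in the stated range satisfies
$$2\le\Lambda\le4d\kappa,\qquad W\ge\frac d{4\Lambda},\qquad\text{tolerance}\ge\frac1{64\Lambda}.$$
In particular $W\ge1/(16\kappa)$, and for small $\eta_0$ every probed frame is centered.

*Bisection.* If we have not stopped, we hold two probes whose radii are within a factor $2$ and whose residuals have opposite signs. We bisect while keeping the signs opposite. Suppose that this continues for the $O(\log\Lambda)$ steps needed to reach frames $(m,r)$ and $(m',r')$ with $r\le r'\le(1+\eta)r$. Here $\eta$, $\Lambda$, $W$ and $H$ refer to $(m,r)$.

The accuracy used at $r'$ is at most $16\eta$, so smoothness gives
$$\|\nabla_xF(m',r)-\nabla_xF(m,r)\|\le18\eta.$$
Put $x=(m'-m)/r$. By (3.2), by (2.2) with $\rho=1$, and by convexity,
$$W\psi(W\|x\|)\le WH(x)\le\langle\nabla_xF(m',r)-\nabla_xF(m,r),x\rangle\le18\eta\|x\|.$$
This implies $W^3\|x\|\le36\eta(1+W\|x\|)$. For small $\eta_0$ we have $36\eta\le W^2/2$, and hence
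$$\|x\|\le72\eta/W^3=O(\eta_0/\Lambda).$$

Between the two frames, $F$ changes by at most $r(\|x\|+\eta)$ and $W=\partial_\rho F$ changes by at most $\|x\|+\eta$. For the target $\beta$, the term $d/(\beta r)\le1$ changes by at most $\eta$. Since the residual changes sign, the frame $(m,r)$ has $|R|\le\|x\|+2\eta=O(\eta_0/\Lambda)$. For small $\eta_0$ this is within the tolerance, so we would already have stopped.

We therefore make $O(\log(d\kappa))$ probes, each in expected time $O(nd\log^3(d\kappa))$. ∎

### B.2 Finding the Axis and the Length

**Proof of Lemma 8.** Maintain a positive semidefinite matrix of rank at most one in factored form, starting from $\mathbf 0$. At step $i$, add $p_ie_ie_i^\top$. The range of the sum lies in a plane. Let $\mathbf P_i$ be the orthogonal projection onto this plane, and let $\nu_i\ge0$ be the smaller eigenvalue of the sum on it. Subtracting $\nu_i\mathbf P_i$ restores rank at most one. Each step takes $O(d)$ time.

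At the end we have a unit vector $v_0$ and a number $\sigma\ge0$ with
$$\mathbf A=\sigma v_0v_0^\top+\sum_i\nu_i\mathbf P_i,\qquad\sigma+2\sum_i\nu_i=\operatorname{tr}\mathbf A\le1.$$
Output $v=\mathbf Av_0/\|\mathbf Av_0\|$, or $v=v_0$ if $\mathbf Av_0=0$.

Let $1-\mu$ be the top eigenvalue of $\mathbf A$, with unit eigenvector $v_1$. Then $\|\mathbf Mx\|\ge\mu\|x\|$ for all $x$. If $\mu\ge1/4$, every unit vector is therefore an axis. If $\mu<1/4$, then
$$\tfrac34<v_1^\top\mathbf Av_1\le\sigma\langle v_0,v_1\rangle^2+(1-\sigma)\cdot\tfrac12,$$
so $\langle v_0,v_1\rangle^2>3/4$. All other eigenvalues of $\mathbf A$ are at most $\mu$. The angle between the lines $\mathbb Rv$ and $\mathbb Rv_1$ thus has tangent at most $\mu/(\sqrt3(1-\mu))\le\mu$. Consequently
$$\operatorname{dist}(x,\mathbb Rv)\le\operatorname{dist}(x,\mathbb Rv_1)+\mu\|x\|\le\tfrac43\|\mathbf Mx\|+\|\mathbf Mx\|,$$
and $v$ is an axis.

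For the length, start at $\ell=\sqrt{2\theta}$, where $H(\pm\ell v/2)\le\theta$ by Lemma 1. Double $\ell$ until $\min_\pm H(\pm\ell v)\ge\theta$. By (3.2), this holds once $W\ell\ge1$. Hence $O(\log(d/W))$ evaluations of $H$ suffice. ∎

### B.3 Estimating the Determinant

**Proof of Lemma 9.** Let $q=t/(1+t)$. For $\mu\in[0,1]$,
$$\log(1+t\mu)=\sum_{j\ge1}\frac{q^j}j\big(1-(1-\mu)^j\big)=t\sum_{j\ge1}\frac{q^j}t\cdot\frac1j\sum_{k=0}^{j-1}\mu(1-\mu)^k.$$
The numbers $q^j/t$ form a geometric distribution with mean $1+t$. Draw $j$ from it, draw $k$ uniformly from $\{0,\dots,j-1\}$, and draw $i$ with probability $p_i$. Output
$$t\,b_i^\top(\mathbf I-\mathbf B)^kb_i\in[0,t].$$
Averaging over $i$ gives $t\operatorname{tr}\big(\mathbf B(\mathbf I-\mathbf B)^k\big)$. Summing the series over the eigenvalues of $\mathbf B$ shows that the overall mean is $\log\det\mathbf T$. The expected number of multiplications by $\mathbf B$ is at most $t$. ∎

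### B.4 Putting the Pieces Together

**Proof of Theorem 2.** Lemmas 7 and 8 bound the preprocessing time.

In a trial, $\sigma=\min_j\sigma_j$ has density $d(1-\sigma)^{d-1}$. This is the law of $|s|$ in the standard double cone. Given $\sigma$, the ratio $(\max_j\sigma_j-\sigma)/(1-\sigma)$ is distributed as the maximum of $d-1$ uniform variables, which is the radial law of the unit ball in $\mathbb R^{d-1}$. Each trial is therefore uniform in $D$, and it takes $O(nd)$ time.

By Theorem 1, $K\subseteq D$ and a trial succeeds with probability
$$P=\operatorname{vol}K/\operatorname{vol}D\ge1/(8C).$$
Whatever the outcome of the preprocessing, the accepted points are independent and uniform in $K$.

By (3.4), the only unknown factors in $\operatorname{vol}K=P\operatorname{vol}D$ are $P$ and $\det\mathbf T$. Take $O(\epsilon^{-2}\log(1/\delta))$ trials and as many draws from Lemma 9. By Hoeffding's inequality, with probability at least $1-\delta$ they determine $P$ within $\epsilon P/4$ and $\log\det\mathbf T$ within $\epsilon/4$. This gives the volume within a factor $1\pm\epsilon$. ∎

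**Proof of Theorem 3.** Find a frame that fits $\beta$, together with an axis and a length. Let $k=d-1$. By Lemmas 4 and 6, for $u\perp v$,
$$V(sv+\mathbf Tu)\ge V_0(s,u):=2k\big(\sqrt{\|u\|}-1\big)+\frac{|s|}{1024\ell}-18.$$
In polar coordinates,
$$J_0:=\iint e^{-V_0}\,ds\,du=2048\,e^{18}\,\ell\,\omega_k\,\frac{e^{2k}(2k)!}{(2k)^{2k}}=\Theta\big(\ell\sqrt k\,\omega_k\big).$$

The density $e^{-V_0}/J_0$ can be sampled in $O(d)$ time. Indeed, $s$ is a Laplace variable, $\sqrt{\|u\|}$ is the mean of $2k$ standard exponential variables, the direction of $u$ is uniform, and these three are independent. Accept $(s,u)$ with probability $\exp\big(V_0(s,u)-V(sv+\mathbf Tu)\big)$, and output $m+r(sv+\mathbf Tu)$. The output has law exactly $\pi_\beta$. A trial takes $O(nd)$ time and succeeds with probability
$$P=\frac{\int e^{-V}}{J_0\det\mathbf T}.$$

To bound $P$, fix $s\in I$ and put $\alpha=(d+1)U_s$. Lemmas 5 and 6 give $V(sv+y)\le3+\frac\alpha2(\|y-y_s\|^2-1)$. Hence
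$$\int_{v^\perp}e^{-V(sv+y)}\,dy\ge e^{-3}e^{\alpha/2}(2\pi/\alpha)^{k/2}\ge e^{-3}(2\pi e/k)^{k/2},$$
since the middle expression is smallest at $\alpha=k$. Integrating over $I$ yields $\int e^{-V}=\Omega(\ell\sqrt k\,\omega_k)$. As $\det\mathbf T\le e^t$, we conclude that $P=\Omega(1)$.

Finally,
$$\int e^{-\beta f}=r^d\,e^{-\beta F(m,r)}\,J_0\,P\det\mathbf T,$$
and we estimate $P$ and $\det\mathbf T$ as in the proof of Theorem 2. ∎
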